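# An approximation scheme for two-connected networks with bounded rings in Euclidean and doubling metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximability of the problem of finding a cheapest two-connected spanning network in which every edge lies on a cycle of length at most $K$. We give a deterministic polynomial-time approximation scheme for complete graphs whose costs and lengths both equal a metric of fixed doubling dimension. This covers Euclidean instances in any fixed dimension. The bound $K$ is part of the input and is respected exactly.

For an arbitrary metric we obtain a constant factor. For arbitrary graphs and costs, we show that the problem is as hard to approximate as Min-Rep.

## 1. Introduction

We are given a graph whose edges have costs and lengths, and a bound $K$. We look for a cheapest spanning subgraph $H$ such that

1. $H$ is two-connected, and
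2. every edge of $H$ lies on a cycle of $H$ of length at most $K$, called a *ring*.

This is the *Two-Connected Network with Bounded Rings* (2CNBR) problem of Fortz, Labbé and Maffioli [10]. The second condition allows the traffic of a failed link to be restored locally.

Work on the problem has concentrated on exact methods and heuristics. Fortz and Labbé [8] studied its polyhedron and tested a Branch-and-Cut algorithm on complete graphs whose costs and lengths are rounded Euclidean distances. Small values of $K$ proved hardest, with average gaps of up to 11% remaining on 50 nodes. Rings with a bounded number of edges are treated in [9, 11]. We know of no earlier approximation guarantee for finite $K$.

Without ring constraints, Czumaj and Lingas [7] gave an approximation scheme in Euclidean spaces of fixed dimension, following those of Arora [2] and Rao and Smith [21] for the traveling salesman problem. The latter problem also has a scheme in doubling metrics (Bartal et al. [4]). These methods reroute edges, and so lengthen cycles. Algorithms for length-constrained network design commonly accept a violation of the bound, even in planar graphs (see e.g. Hershkowitz et al. [13]).

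We prove that no violation is needed here. If the graph is complete and costs and lengths both equal a metric of fixed doubling dimension, a feasible solution within a factor $1+\varepsilon$ of the optimum can be found in polynomial time for each fixed $\varepsilon>0$. The proof shows that, in a region of diameter $O(K)$, only a bounded number of rings need precise control. These rings can be made compatible with dynamic programming while increasing their *excess* over an inscribed polygon only by a small factor. One short chord per ring then restores the bound. The use of excess to meet an exact budget comes from work on orienteering, in particular Chen and Har-Peled [6].

The main result is stated in Section 2. Section 3 reduces it to regions of diameter $O(K)$, and gives a constant factor in any metric. Section 4 constructs an auxiliary network of bounded width. The rings that need control are identified in Section 5, and the structure theorem is proved in Section 6. Section 7 completes the algorithm. Arbitrary costs are treated in the appendix.

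## 2. Notation and main result

All graphs are simple. Except in the appendix, $G$ is the complete graph on a set $V$ of $n\ge3$ nodes, and a metric $d$ gives both the cost and the length of each edge. For a graph $H$, we denote by $d(H)$ its total length, by $H[S]$ the subgraph induced by $S$, and by $\delta_H(S)$ the set of edges leaving $S$. The length of a minimum spanning tree of $S$ is $\operatorname{mst}(S)$, and $B(u,r)$ is a closed ball.

As in [8], $H_K$ consists of the edges of $H$ that lie on a ring of $H$. We call $H$ *ringed* if $H=H_K$. The instance is feasible if and only if $G_K$ is two-connected. We assume this, and denote the optimal value by $\mathrm{OPT}$.

An edge of $G_K$ has length at most $K/2$. By shortcutting a ring, it lies on a triangle of length at most $K$. To *buy* the edge is to add such a triangle. This costs at most $K$ and keeps a ringed graph ringed.

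The metric has *doubling dimension* at most $D$ if every ball is covered by $2^D$ balls of half its radius. Finite subsets of any normed space of dimension $p$ have doubling dimension $O(p)$. We count an arithmetic operation or comparison on distances as one step. For rational distances, our algorithms are also polynomial in the bit size.

**Theorem 1.** *Fix $D$ and $\varepsilon>0$. Given a metric $(V,d)$ of doubling dimension at most $D$ and a bound $K$ for which 2CNBR is feasible, a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in deterministic polynomial time.*

Constants in $O(\cdot)$ may depend on $D$, and further dependence is shown by subscripts. A set is *$r$-separated* if its points are pairwise at distance at least $r$. A set of diameter $tr$ can be partitioned into $O_t(1)$ parts of diameter less than $r$, so its $r$-separated subsets have $O_t(1)$ points. Visiting such parts one after another shows that, for every $\zeta>0$, a set of $m$ points of diameter at most $R$ has a tour of length at most
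$$\zeta Rm+O_\zeta(R).\tag{1}$$

A *hierarchy* on a finite set is the family of sets obtained by splitting it in two, recursively, down to singletons. Its *width* in a graph $H$ is the maximum of $|\delta_H(S)|$ over its members $S$.

We use the following published results.

- **Light spanners** (Borradaile et al. [5]). For $\eta>0$ and $X\subseteq V$, one can compute in polynomial time a graph on $X$ of length $O_\eta(\operatorname{mst}(X))$ in which any $x,y$ are joined by a path of length at most $(1+\eta)d(x,y)$.
- **Cycle covers** (Jaeger [14]; see also [1]). The edges of a bridgeless graph can be covered by three families, each consisting of edge-disjoint cycles. These can be found in polynomial time.
- **Cycles through prescribed nodes** (Kakimura et al. [15]). There is an absolute constant $\kappa$ with the following property. If a graph has no two node-disjoint cycles that both meet a node set $S$, then at most $\kappa$ nodes suffice to hit all cycles meeting $S$.

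We also need a standard random partition (cf. Talwar [22]).

**Lemma 1.** *Let $X\subseteq V$ and $R>0$. One can list in polynomial time partitions of $X$ into parts of diameter at most $4R$ such that, under some distribution on the list, each $S\subseteq X$ is split with probability $O(\operatorname{diam}(S)/R)$. If $\operatorname{diam}(X)\le tR$, each partition has $O_t(1)$ parts.*

*Proof.* Let $z_1,z_2,\dots$ be a maximal $R$-separated subset of $X$. Choose $r$ uniformly in $[R,2R]$ and assign each point to the first $z_i$ within distance $r$. There are $O(n^2)$ outcomes. We may assume $\operatorname{diam}(S)\le R$. The set $S$ is split only if some $B(z_i,r)$ contains part of it but not all. This is possible for $O(1)$ centres, each with probability at most $\operatorname{diam}(S)/R$. ∎

## 3. Windows

A cheapest two-connected spanning graph has length at most $2\operatorname{mst}(V)$, so it is feasible whenever $K\ge2\operatorname{mst}(V)$. Lowering $K$ if necessary, we may therefore assume
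$$K\le2\operatorname{mst}(V).$$

Take a Hamiltonian path of length at most $2\operatorname{mst}(V)$. Cut it greedily into node-disjoint maximal subpaths of length at most $K/2$, and split each subpath with exactly two nodes into singletons. We call the resulting node sets *beads*. Their number $b$ satisfies
$$bK\le 2\bigl(K+4\operatorname{mst}(V)\bigr)\le12\operatorname{mst}(V).\tag{2}$$
If a bead is not a singleton, closing its subpath gives a ring, the *ring of the bead*.

**Lemma 2.** *Let $H$ be a connected ringed spanning graph, and $\mathcal B$ a set of beads whose rings are in $H$. Suppose that every edge at a cut node of $H$ has both ends in beads of $\mathcal B$. Then $H$ can be made feasible by buying at most $2|\mathcal B|$ edges.*

*Proof.* If $H$ has a cut node, choose in each block an edge at a cut node. A chosen edge inside a bead belongs to the block containing the ring of that bead, so each bead contains at most one. The chosen edges between beads form a forest on $\mathcal B$, since a cycle or a parallel pair would extend to a cycle of $H$ using edges of two blocks. Hence $H$ has at most $2|\mathcal B|$ blocks.

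While there is a cut node $z$, buy an edge of $G_K$ joining two components of $H-z$. Each purchase lowers the number of blocks. ∎

**Proposition 1.** *For a feasible instance in any metric, a solution of cost at most $40\operatorname{mst}(V)\le40\,\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* The rings of all beads cost at most $4\operatorname{mst}(V)$. At most $b$ purchases make this graph connected, and $2b$ more make it feasible. Apply (2). ∎

Two-connectivity cannot be decided locally. In a long closed chain of triangles, consecutive triangles sharing one node, each shared node looks locally like a cut node. The local problem must therefore be allowed to rely on the rest of the graph.

**Definition 1 (Window problem).** Let $Y\subseteq X\subseteq V$ be such that every ring of $G$ meeting $Y$ lies in $X$. We call $X$ a *window* with *core* $Y$, and put $A:=G_K-Y$. A graph $H$ on $X$ is *tolerant* if $H\cup A$ is connected and has no cut node in $Y$. We denote by $\operatorname{opt}(X)$ the minimum length of a ringed tolerant graph on $X$, and set
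$$W:=\operatorname{opt}(X)+\operatorname{mst}(X)+K.$$

The rings of a feasible solution that meet $Y$ form a ringed tolerant graph, because all other edges of the solution belong to $A$. Hence $\sum_X\operatorname{opt}(X)\le\mathrm{OPT}$ for pairwise disjoint windows. Sections 4 to 7 prove the following result.

**Theorem 2.** *Fix $D$, $\Lambda$ and $\varepsilon>0$. For a window of diameter at most $\Lambda K$ in a metric of doubling dimension at most $D$, a ringed tolerant graph of length at most $\operatorname{opt}(X)+\varepsilon W$ can be computed in polynomial time.*

*Proof of Theorem 1 from Theorem 2.* Let $0<\alpha<1$. Choose a leader in each bead and apply Lemma 1 to the leaders, with $R=K/\alpha$. Letting each bead follow its leader partitions $V$ into windows of diameter $O(K/\alpha)$.

A bead is *marginal* if it is within distance $K/2$ of another window, and *exposed* if it is within distance $K/2$ of a marginal bead. The core of a window is the union of its non-marginal beads. Let $V_0$ be the union of all marginal beads.

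If a bead is exposed, the set of leaders within distance $3K$ of its leader is split. This has probability $O(\alpha)$. We can thus choose a partition with $b'=O(\alpha b)$ exposed beads.

Apply Theorem 2 with accuracy $\alpha^2$ to each window $X$, obtaining $H_X$. The quantity $\operatorname{mst}(X)+K$ is $O(K/\alpha)$ times the number of beads in $X$. By (2),
$$\sum_X d(H_X)\le(1+O(\alpha))\,\mathrm{OPT}.$$

Let $H$ consist of all the $H_X$ and the rings of the exposed beads. As long as some edge of $G_K$ joins two components of $H[S]$, where $S$ is $V_0$ or a window, buy it. Every component of $H[V_0]$ contains a marginal bead. So does every component of $H[X]$, unless it is all of $V$, because $H_X\cup A$ is connected. There are therefore at most $2b'$ purchases.

Each edge of $G_K$ lies inside $V_0$ or inside a window, so $H$ is now connected. Let $z$ be in the core of $X$. Each edge of the corresponding graph $A$ lies inside $V_0$ or inside another window, so its ends are connected in $H-z$. As $(H_X\cup A)-z$ is connected, so is $H-z$.

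All cut nodes of $H$ thus lie in $V_0$, and Lemma 2 applies to the exposed beads. The rings of these beads and all purchases cost at most $5b'K=O(\alpha)\mathrm{OPT}$. It remains to choose $\alpha$ small enough. ∎

## 4. Routing networks

We now construct an auxiliary network of bounded width, in which a set $Z$ of edges of small total length is regarded as prepaid. The *toll* of a walk is the total length of its edges outside $Z$, counted with multiplicity.

**Theorem 3.** *Fix $D$ and $\eta>0$, and let $X\subseteq V$, $|X|\ge2$. One can compute in polynomial time a graph $\Gamma$ with nonnegative edge lengths and $X\subseteq V(\Gamma)$, a set $Z$ of its edges, and a hierarchy on $V(\Gamma)$ such that*

1. *the hierarchy has width $O_\eta(1)$ in $\Gamma$;*
2. *every walk between $x,y\in X$ has length at least $d(x,y)$;*
3. *$Z$ has length at most $\eta\operatorname{mst}(X)$;*
4. *any $x,y\in X$ are joined by a path of toll at most $(1+\eta)d(x,y)+\eta\operatorname{mst}(X)/n^2$.*

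The construction combines known ideas: net spanners [12], the removal of dense balls [3, 4], separators in graphs with few long edges at any ball [18], and paying in advance for a light set of edges [16, 21].

Assume $\eta\le1/24$, and scale $d$ in this section so that $\eta\operatorname{mst}(X)/n^2=1$. Let $h\ge0$ be minimal with $2^h\ge\operatorname{diam}(X)$. Put $X_{-1}:=X$, and for $0\le i\le h$ let $X_i$ be a maximal $2^i$-separated subset of $X_{i-1}$. Define
$$U:=\{(x,2^i):x\in X_i,\ 0\le i\le h\},\qquad d\bigl((x,\sigma),(y,\sigma')\bigr):=d(x,y)+|\sigma-\sigma'|.$$
We identify $x$ with $(x,1)$ and call the second coordinate the *height*. The space $U$ has doubling dimension $O(1)$, and its nodes of height at least $\sigma$ are $\sigma$-separated. Let $N$ be the graph on $U$ joining two nodes when their distance is at most $2/\eta$ times the smaller of their heights.

**Lemma 3.** *Any $u,v\in U$ are joined in $N$ by a path of length at most $(1+24\eta)d(u,v)$. There is $\tau=O_\eta(1)$ such that all degrees are at most $\tau$, and at most $\tau$ edges of length at least $r$ meet any ball of radius $r$.*

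*Proof.* For $i<h$, a node of height $2^i$ has a neighbour of height $2^{i+1}$ within distance $3\cdot2^i$. Let $\ell=d(u,v)$, and let $\sigma\le2^h$ be the least integer power of two with $\sigma\ge\eta\ell$. From each of $u,v$ we can climb to height at least $\sigma$ along a path of length at most $3\sigma\le6\eta\ell$. The nodes reached are within distance $(1+12\eta)\ell\le2\sigma/\eta$, so they are equal or adjacent.

The neighbours of a node of height $\sigma$ lie within distance $2\sigma/\eta$ and have height at least $\sigma/(1+2/\eta)$. This bounds the degrees. The ends of an edge of length at least $r$ have height at least $\eta r/2$, and a ball of radius $r$ contains $O_\eta(1)$ such nodes. ∎

A subgraph $F$ of $N$ is *$t$-sparse* if $d(F[B(u,r)])\le tr$ for every ball of $U$.

**Lemma 4.** *Let $F$ be a subgraph of $N$.*

1. *If $d(F[B(u,4\rho)])\le4t\rho$, then for some $r\in[\rho,2\rho]$ at most $4t+\tau$ edges of $F$ leave $B(u,r)$.*
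2. *If $F$ is $t$-sparse, a hierarchy of width $O(t+\tau)$ in $F$ can be found in polynomial time.*

*Proof.* For the first part, choose $r$ uniformly. At most $\tau$ leaving edges have length at least $2\rho$. A shorter edge $e$ can leave only if it lies in $B(u,4\rho)$, and does so with probability at most $d(e)/\rho$.

For the second part, let $\lambda=O(1)$ be such that every ball is covered by $\lambda$ balls of a quarter of its radius. Put $c:=1/(\lambda+1)$ and $m_0:=(4t+\tau)/c$. We split sets recursively, keeping all cuts of size at most $m_0+\tau$. Let $|S|\ge2$ and $m=|\delta_F(S)|$. If $m\le m_0$, split off any one node.

Otherwise, give each node of $S$ a weight equal to its number of edges in $\delta_F(S)$. Let $B(u,\rho)$ be a ball of least radius with weight at least $cm$. As $cm>\tau$, we have $\rho>0$. By minimality, $B(u,2\rho)$ has weight at most $\lambda cm=(1-c)m$. Split $S$ by the ball given in the first part. Both sides are nonempty, and each is left by at most $(1-c)m+4t+\tau\le m$ edges. ∎

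In the next lemma, every node of $\Gamma$ has a position in $U$, and the length of an edge is the distance between the positions of its ends. Nodes of $F$ keep their own positions.

**Lemma 5.** *Fix $0<\theta\le1$. There is $k=O_{\eta,\theta}(1)$ such that, for each connected subgraph $F$ of $N$, one can compute in polynomial time a graph $\Gamma$ with $V(F)\subseteq V(\Gamma)$, a set $Z$ of its edges, and a hierarchy, with the following properties:*

1. *the width is at most $k$, and nodes of $F$ have degree less than $k$;*
2. *$d(Z)\le\theta\,d(F)$;*
3. *for each edge $xy$ of $F$, there is an $x$–$y$ walk of toll at most $d(x,y)$.*

*Proof.* Let $q\ge\tau$ be a large constant. If $F$ is $q$-sparse, take $\Gamma=F$ and $Z=\emptyset$, and use Lemma 4. Otherwise choose a ball $B(u,\rho)$ of least radius with $d(F[B(u,\rho)])>q\rho$. The minimum is attained at a distance between two nodes, so $\rho\ge1$.

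Cover $B(u,4\rho)$ by $O(1)$ balls of radius $\rho/4$. Each of its edges of length at most $\rho/4$ lies in one of the concentric balls of radius $\rho/2$. There are $O(\tau)$ longer edges, each of length at most $8\rho$. By the minimality of $\rho$, it follows that $d(F[B(u,4\rho)])=O(q)\rho$, and that this subgraph is $O(q)$-sparse.

Lemma 4 gives a set $S=V(F)\cap B(u,r)$, with $\rho\le r\le2\rho$, that is left by $O(q)$ edges. If $S=V(F)$, we finish as before. Otherwise let $S_0\ne\emptyset$ be the set of ends in $S$ of these edges, and $T_0$ a minimum spanning tree of $S_0$. By (1), choosing first $\zeta$ small and then $q$ large,
$$d(T_0)\le\theta q\rho/6.$$
Replacing the edges of $T_0$ by shortest paths in $N$ gives a connected graph $T$ with $d(T)\le2d(T_0)$.

Form $F'$ from $F$ by deleting the edges of $F[S]$ and the nodes of $S\setminus S_0$, and then adding $T$. This graph is connected, and $d(F')\le d(F)-q\rho/2$. Construct $\Gamma',Z'$ for $F'$ recursively. Since $d(N)$ is polynomial in $n$, so is the depth of the recursion.

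Rename each node $x$ of $\Gamma'$ that belongs to $S$ as $x'$. Obtain $\Gamma$ by adding the graph $F[S]\cup T_0$ on $S$, and one edge $ww'$ of length zero for some $w\in S_0$. Let $Z$ consist of $Z'$, $T_0$, $ww'$, and the edges of the walks in $\Gamma'$ that represent the edges of $T$. Then
$$d(Z)\le\theta d(F')+3d(T_0)\le\theta d(F).$$
Every $x\in S_0$ is joined to $x'$ within $Z$, through $ww'$. This gives property 3 for the edges leaving $S$. It is immediate for the other edges.

Finally, add $S$ to every member of the old hierarchy that contains $w'$. Split $S\cup\{w'\}$ into $S$ and $\{w'\}$, and split $S$ according to Lemma 4 applied to $F[S]$. The old members keep their cut sizes, and members inside $S$ have cuts of size $O(q)$. The degree of $w'$ grows by one, to at most $k$, and $w'$ is not a node of $F$. Property 1 follows for a suitable $k=O(q)$. ∎

*Proof of Theorem 3.* Take a light spanner of $X_0$ and replace its edges by shortest paths in $N$. As $\operatorname{mst}(X_0)\le2\operatorname{mst}(X)$, the resulting graph $F$ has length $O_\eta(\operatorname{mst}(X))$. Apply Lemma 5 with a constant $\theta$ such that $\theta d(F)\le\eta\operatorname{mst}(X)$.

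Assign each point of $X\setminus X_0$ to a point of $X_0$ within distance 1. Attach the points assigned to $x$ as a pendant path at $x$, with lengths given by $d$, and put these paths in $Z$. This adds at most $2n\le\eta\operatorname{mst}(X)$ to the length of $Z$, and at most 2 to the width.

Any $x,y\in X$ are now joined with toll at most $(1+O(\eta))(d(x,y)+2)$. Property 2 is the triangle inequality. Dividing $\eta$ by a constant completes the proof. ∎

## 5. Critical rings

We fix a window as in Theorem 2. We may assume $Y\ne\emptyset$, since otherwise the graph without edges is optimal. It suffices to obtain an error $O(\varepsilon)W$ for small $\varepsilon<1/4$. From now on, *bounded* means bounded in terms of $D$, $\Lambda$ and $\varepsilon$.

Let $H^*$ be an optimal ringed tolerant graph. Apply Lemma 1 to $X$ with $R=\varepsilon K/4$, and split parts with two nodes into singletons. The parts are called *cells*. They have diameter at most $\varepsilon K$, and their number is at most a bounded constant $s$. An edge is *crossing* if its ends lie in different cells, and a cycle is *local* if it lies in one cell.

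For one of the listed partitions, $H^*$ has
$$t\le O\bigl(W/(\varepsilon K)\bigr)+s\tag{3}$$
crossing edges. We fix this partition. The algorithm will try them all.

We repeatedly use the following observation. A modification of a tolerant graph is tolerant if the ends of each deleted edge are still connected, and remain so after the removal of any one other node. This holds in particular if they lie on a common cycle of the new graph.

**Lemma 6.** *There is a tolerant graph $H^0$ on $X$, of length at most $\operatorname{opt}(X)+O(\varepsilon)W$ and with a bounded number of crossing edges, in which every edge lies on a ring or on a local cycle.*

*Proof.* Call the ends of the crossing edges of $H^*$ *terminals*. Designate further terminals so that each non-singleton cell has at least three, and add a cycle through the terminals of each such cell. By (1) with $\zeta=\varepsilon$, these cycles can be chosen with total length at most
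$$\varepsilon^2K(2t+3s)+O_\varepsilon(sK)=O(\varepsilon)W+O_{\varepsilon,\Lambda}(K).$$
Every edge $e$ of $H^*$ inside a cell now lies on a local cycle. Indeed, if a cycle through $e$ leaves the cell, then $e$ lies on a path in the cell between two terminals. The new cycle connects these terminals without using $e$.

For each pair of cells joined by an edge, keep one such edge $uv$. Also keep one avoiding $u$ and one avoiding $v$, if they exist. Delete the other crossing edges, and buy the kept ones, using triangles in $X$.

If a deleted edge avoids a node $z$, so does some kept edge between the same cells. The terminal cycles then connect the ends of the deleted edge without using $z$. The graph is therefore tolerant.

This construction adds at most $O(\varepsilon)W+CK$, for a bounded $C$. It proves the lemma if $W\ge CK/\varepsilon$. Otherwise $t$ is bounded by (3), and we take $H^0=H^*$. ∎

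For small $\varepsilon$ we have $d(H^0)\le2W$. Local cycles will be cheap to divide into rings. The next lemma shows that few other cycles matter.

**Lemma 7.** *There are bounded constants $M,J\ge1$ and a family of at most $M$ rings of $H^0$ such that*

1. *every edge of $H^0$ outside these rings lies on a local cycle;*
2. *their union splits into at most $J$ edge-disjoint paths, no inner node of one path lying on another;*
3. *each path is a single edge, or lies in one cell and has length at most $\varepsilon K/M$.*

*Proof.* An edge on no local cycle is either crossing or a bridge of $H^0[Q]$ for some cell $Q$. Call two such edges equivalent if they lie on exactly the same cycles of $H^0$. We first bound the number of classes.

Terminals are now the ends of the crossing edges of $H^0$. For a bridge $e$ of $H^0[Q]$, record the terminal sets of the two components of $H^0[Q]-e$ containing its ends. Both sets are nonempty, since $e$ lies on a cycle. If two bridges have the same record, the part of $H^0[Q]$ between them contains no terminal. They then form an edge cut of $H^0$, and are equivalent. The number of records is bounded, and hence so is the number of classes. Let $M$ be such a bound.

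Let $E_0$ contain one edge of each class. For each $e\in E_0$, take a shortest cycle through $e$, breaking ties by a fixed infinitesimal perturbation that gives different lengths to different edge sets. These cycles are rings and satisfy property 1.

Deleting $E_0$ from the rings leaves at most $M^2$ paths. Each is the unique shortest path between its ends in $H^0-E_0$, so two of them meet in a subpath or not at all. A node of degree at least three in the union of the rings is thus an end of an edge of $E_0$, or an end of one of these common subpaths. There are boundedly many such nodes.

Cut the union at these nodes, and at the ends of the crossing edges and of the edges of $E_0$. We obtain boundedly many paths of length at most $K$. Each can be cut greedily into at most $1+2M/\varepsilon$ paths satisfying property 3. ∎

We call these rings *critical*, and denote the paths by $P^0_1,\dots,P^0_p$, where $p\le J$. Let $a_j,b_j$ be the ends of $P_j^0$. The *excess* of an $a$–$b$ path $P$ is $\operatorname{ex}(P):=d(P)-d(a,b)$. We put $\xi_j:=\operatorname{ex}(P_j^0)$.

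**Definition 2 (Design).** A *design* is a tolerant graph $H$ on $X$ together with paths $P_1,\dots,P_p$ in $H$, called *spans*, such that

1. $P_j$ joins $a_j$ to $b_j$;
2. the spans are edge-disjoint, and no inner node of one lies on another;
3. every edge outside the spans lies on a local cycle of $H$.

Edges outside the spans are called *free*.

Thus $H^0$ with the paths $P_j^0$ is a design. Each critical ring is a union of paths $P_j^0$, and in any design the corresponding spans form a cycle.

## 6. Designs of bounded width

Let $\Gamma$ and $Z$ be given by Theorem 3, for a value of $\eta$ chosen below. Intersecting its hierarchy with $X$ gives a hierarchy $\mathcal T$ on $X$.

A *routing* of a graph on $X$ assigns to each edge $uv$ a $u$–$v$ path in $\Gamma$, its *route*. The *load* of an edge of $\Gamma$ is the number of routes using it. If a set of edges $F$ is routed with maximum load $L$, then
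$$d(F)\le\text{total toll of the routes}+L\eta W.\tag{4}$$

Suppose that the routes from $u_1$ to $v_1$ and from $u_2$ to $v_2$ traverse an edge $f$ of $\Gamma$ in the same direction. An *exchange* replaces $u_1v_1,u_2v_2$ by $u_1u_2,v_1v_2$. The first new edge is routed within the two portions preceding $f$, and the second within those following $f$. The load of $f$ drops by two, and no load increases.

We first treat the free edges. The degree reduction below is in the spirit of Monma et al. [20], but must leave the spans untouched.

**Lemma 8.** *In a routed design, the free edges of a cell $Q$ and their routes can be changed so that the result is a design with the same spans, no load increases, and each edge of $\Gamma$ is used by $O(J)$ routes of free edges of $Q$.*

*Proof.* Consider a move that deletes some free edges of $Q$ and adds some edges inside $Q$. An added edge that is already present keeps its status and its route. Call the move *safe* if afterwards some cycle $C$ in $Q$ contains all added edges and both ends of every deleted edge.

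A safe move preserves tolerance. It also keeps every free edge $e$ on a local cycle. This is clear if $e\in C$. Otherwise, replace the deleted edges of its old cycle by paths of $C$, obtaining a walk between its ends that avoids $e$.

Perform safe moves that increase no load, as long as they decrease the sum of the total load and the number of free edges. We study the final graph $H[Q]$ in two steps.

*1. All degrees in $H[Q]$ are at most $\Delta:=4J+3$.*

At most $2J$ span edges meet any node. Suppose then that $v$ has a set $I$ of at least $2J+4$ neighbours along free edges. Note that replacing two free edges $xv,vy$ by $xy$, routed within their two routes, increases no load.

The graph $H[Q]-v$ cannot contain two disjoint paths, each joining a node of $I$ to another neighbour of $v$. Otherwise, let $x,y\in I$ be their first nodes. Replacing $xv,vy$ by $xy$ merges two cycles through $v$ into one, and is safe.

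As every free edge lies on a local cycle, it follows that $I$ lies in one component of $H[Q]-v$. Let $T$ be a minimal tree containing $I$ in that component. No $x\in I$ is an inner node of $T$, for then $vx$ would be a chord of a cycle and could be safely deleted. Nor can $T$ have two nodes of degree at least three, as it would contain two disjoint paths between leaves.

Hence $T$ consists of $|I|$ legs issuing from a node $w$. Four legs begin with free edges $wy_1,\dots,wy_4$. Let $x_1,\dots,x_4$ be their leaves, where possibly $x_i=y_i$. Replace $wy_1,wy_2$ by $y_1y_2$, and $vx_2,vx_3$ by $x_2x_3$. The cycle
$$v,\ x_1\dots y_1,\ y_2\dots x_2,\ x_3\dots y_3,\ w,\ y_4\dots x_4,\ v$$
shows that this move is safe, a contradiction.

*2. Each edge $f$ of $\Gamma$ is used by at most $3\kappa\Delta$ routes of free edges of $Q$.*

Mark these free edges, and orient them so that their routes traverse $f$ in the same direction. If two marked edges lie on disjoint cycles of $H[Q]$, their exchange merges the cycles. If they lie on one cycle and point the same way along it, their exchange gives a cycle on the same nodes. Both moves are safe, so neither case occurs. In particular, no cycle contains three marked edges.

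Subdivide the marked edges and apply the theorem of Kakimura et al. to the new nodes. At most $\kappa$ nodes hit all cycles with a marked edge, and each node lies on at most $\Delta/2$ edge-disjoint cycles. A family of edge-disjoint cycles therefore contains at most $\kappa\Delta$ marked edges. By Jaeger's theorem, three such families cover all non-bridges of $H[Q]$, and hence all marked edges. ∎

Exchanges along a span may increase its length by a small additive amount. This is too much for a span of tiny excess, so such spans need a different treatment.

**Theorem 4.** *For some $\eta>0$ depending only on $D,\Lambda,\varepsilon$, there is a design $H$ such that*

1. *$\mathcal T$ has bounded width in $H$;*
2. *$d(H)\le\operatorname{opt}(X)+O(\varepsilon)W$;*
3. *$\operatorname{ex}(P_j)\le\bigl(1+\frac1{3J}\bigr)\xi_j$ for all $j$.*

*Proof.* Let $\eta\le\varepsilon/(15J^2)$. Start from $H^0$, routed by property 4 of Theorem 3. The routes of any set $F$ of its edges have total toll at most
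$$d(F)+3\eta W.\tag{5}$$
We modify the spans one at a time, then the free edges. If a new span edge is already present as a free edge, it ceases to be free and its old route is discarded.

*1. Spans with $\xi_j>\varepsilon W/J$.*

Such a span has at least two edges, so it lies in a cell. Orient it from $a_j$ to $b_j$. While two of its routes traverse an edge of $\Gamma$ in the same direction, perform the exchange, which reverses a subpath. The total load decreases, so this ends with an $a_j$–$b_j$ path $P_j$ on the same nodes whose routes have load at most two. By (4) and (5),
$$\operatorname{ex}(P_j)\le\xi_j+5\eta W\le\Bigl(1+\frac1{3J}\Bigr)\xi_j .$$

Replace $P_j^0$ by $P_j$. Each new edge contains an inner node of the span, so it belongs to no other span. The ends of the deleted edges lie on the cycle corresponding to a critical ring through $P_j^0$, so tolerance is kept. In the local cycle of a free edge, deleted edges can be replaced by subpaths of $P_j$. We still have a design, and the total toll has not increased.

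*2. Spans with $\xi_j\le\varepsilon W/J$.*

Let $e_1,\dots,e_m$ be the edges of the span in order. Call $e_i$ *enclosed* if the routes of some $e_g$ and $e_h$, with $g<i<h$, share an edge of $\Gamma$.

Concatenate all the routes into an $a_j$–$b_j$ walk. The route of each enclosed edge lies in a closed subwalk. Regard these subwalks as intervals, and take a minimal subfamily with the same union. Taking its members alternately gives two families of disjoint intervals.

Erasing either family leaves an $a_j$–$b_j$ walk. This walk contains a path, which uses each edge of $Z$ at most once, so its toll is at least $d(a_j,b_j)-\eta W$. By (5), the routes of the enclosed edges have total toll at most
$$2(\xi_j+4\eta W).\tag{6}$$

In the span, replace each maximal run of two or more enclosed edges by the edge joining its ends, routed within the routes of the run. Keep the edges of the run in the graph as free edges, with their routes. Together with the new edge they form a local cycle. As $e_1$ and $e_m$ are not enclosed, the new edge joins inner nodes of the span and belongs to no other span. Nothing is deleted, so we still have a design.

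By the triangle inequality, $\operatorname{ex}(P_j)\le\xi_j$. Moreover, the routes of $P_j$ have load at most three. Indeed, all edges strictly between the first and the last $e_i$ whose routes use a given edge of $\Gamma$ belong to one run. By (6), this step adds at most $2\varepsilon W+8J\eta W\le3\varepsilon W$ to the total toll, over all spans.

*3. Free edges.*

Apply Lemma 8 to each cell. The maximum load is now at most $L=3J+O(sJ)$, a bound that does not depend on $\eta$. We may thus also require $\eta\le\varepsilon/L$. By (4) and (5),
$$d(H)\le d(H^0)+3\eta W+3\varepsilon W+L\eta W\le\operatorname{opt}(X)+O(\varepsilon)W.$$

Finally, let $S$ belong to the hierarchy of $\Gamma$. The route of an edge leaving $S\cap X$ uses an edge of $\delta_\Gamma(S)$. Hence $|\delta_H(S\cap X)|\le L\,|\delta_\Gamma(S)|$, which is bounded. ∎

## 7. Algorithmic aspects

The hierarchy $\mathcal T$ is computed from $X$ alone. There are polynomially many choices for the cells and for the list of pairs $(a_j,b_j)$, and we try them all. For the right choice, we first compute a good design and then restore the ring constraints.

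### 7.1. Computing a design

We use the composition theorem for monadic second-order logic with quantification over nodes, edges and sets of these (see Makowsky [19]). Fix a quantifier rank, a finite set of node and edge labels, and a bound on the number of distinguished nodes. Labelled directed graphs with distinguished nodes then fall into finitely many *types*, and the type determines which sentences of that rank hold. Suppose we take the disjoint union of two such graphs, add given labelled edges between distinguished nodes, and keep only some of these nodes distinguished. The resulting type is computable from the two original types and these data.

**Lemma 9.** *One can list in polynomial time a set of designs, one of which has length at most $\operatorname{opt}(X)+O(\varepsilon)W$ and satisfies $\operatorname{ex}(P_j)\le(1+1/J)\xi_j$ for all $j$.*

*Proof.* Every component of $A=G_K-Y$ contains a neighbour of $Y$, and hence meets $X$. The set $X\setminus Y$ splits into boundedly many parts of diameter at most $K/3$, and a part with three or more nodes is a clique of $A$. So $A$ has boundedly many components.

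Label each node of $X$ by its cell, by its component of $A$ or its membership in $Y$, and by its roles as $a_j$ or $b_j$. Label each edge of a design as free or by the index of its span. Direct $P_j$ from $a_j$ to $b_j$, and the free edges arbitrarily.

Tolerance says that, after removing at most one node of $Y$, the remaining nodes of $X$ cannot be split into two nonempty sets that are joined by no edge and by no component of $A$. The other conditions of Definition 2 concern paths and cycles. Being a design is therefore expressed by a monadic second-order sentence of bounded size.

To measure excess, define
$$w_j(u,v):=d(u,v)+d(a_j,u)-d(a_j,v)\ge0.$$
The sum of $w_j$ along a directed $a_j$–$b_j$ path is its excess. For each $j$, guess the largest value $\omega_j$ of $w_j$ on the span $P_j$ of Theorem 4. There are at most $n^{2J}$ guesses. Allow label $j$ only on edges with $w_j\le\omega_j$, and give them the integer weight $\lceil3Jn\,w_j/\omega_j\rceil$, or zero if $\omega_j=0$.

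The integer weight of $P_j$ is at most $3Jn^2$. Any allowed $a_j$–$b_j$ path with the same integer weight has excess at most
$$\operatorname{ex}(P_j)+\frac{\omega_j}{3J}\le\Bigl(1+\frac1{3J}\Bigr)^2\xi_j\le\Bigl(1+\frac1J\Bigr)\xi_j.\tag{7}$$

We now run a dynamic program on $\mathcal T$. An entry for $S\in\mathcal T$ specifies

- the labelled directed edges leaving $S$, whose number is at most the width bound of Theorem 4;
- the type of the graph on $S$, with the ends of these edges distinguished;
- for each $j$, the total integer weight, at most $3Jn^2$, of the edges labelled $j$ inside $S$.

There are polynomially many entries. For each, we store the shortest labelled graph on $S$ found for it. Singletons are immediate. If $S$ splits into $S_1,S_2$, we combine all pairs of entries that agree on the edges between $S_1$ and $S_2$. The new type is given by the composition theorem. Lengths and weights are added, counting these edges once.

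By induction, the entry that the design of Theorem 4 induces on $S$ stores a graph no longer than its part in $S$. We output the graphs stored for $X$ whose types satisfy the sentence. One is at most as long as that design and has the same integer weights, so (7) applies. ∎

### 7.2. Restoring the ring constraints

**Lemma 10.** *Let $H$ be a design with $\operatorname{ex}(P_j)\le(1+1/J)\xi_j$ for all $j$. Then $H$ becomes ringed after adding*

1. *edges of total length at most $12\varepsilon\,d(H)$, computable in polynomial time from $H$ and the cells; and*
2. *some of the edges $a_jb_j$, of total length at most $\varepsilon K$.*

*Proof.* The edges on local cycles form a bridgeless graph. By Jaeger's theorem, they are covered by local cycles of total length at most $3d(H)$.

Consider such a cycle of length $\ell>K$. Its edges have length at most $\varepsilon K<K/4$, so it can be cut into paths with lengths between $K/4$ and $3K/4$. Each path forms a ring with the edge joining its ends, which has length at most $\varepsilon K$. These edges cost at most $4\varepsilon\ell$. This gives the first set, after which all free edges and all added edges lie on rings.

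Now let $C$ be a critical ring, formed by the paths $P_j^0$ with $j\in I$. Let $C'$ be the corresponding cycle of $H$. If $\xi_j=0$ for all $j\in I$, then $d(C')=d(C)\le K$.

Otherwise choose $i\in I$ with $\xi_i$ largest. The path $P_i^0$ has at least two edges, so $d(P_i^0)\le\varepsilon K/M$. Add the edge $a_ib_i$, and let $P'$ be the path complementary to $P_i$ in $C'$. Since $|I|\le J$,
$$d(P')+d(a_i,b_i)\le\sum_{j\in I}d(a_j,b_j)+\Bigl(1+\frac1J\Bigr)\sum_{j\in I\setminus\{i\}}\xi_j\le\sum_{j\in I}\bigl(d(a_j,b_j)+\xi_j\bigr)=d(C)\le K.$$
Also $d(P_i)+d(a_i,b_i)\le2d(P_i^0)\le K$.

Each of $P'$ and $P_i$ therefore either is the edge $a_ib_i$ or forms a ring with it, and they are not both that edge. So $a_ib_i$ and all edges of $C'$ lie on rings. There are at most $M$ critical rings, and the corresponding cycles contain all spans. ∎

*Proof of Theorem 2.* For each choice of cells and pairs, take each design listed by Lemma 9. Add the first set of edges of Lemma 10, and try every subset of the edges $a_jb_j$. All these graphs are tolerant. Test by shortest paths which of them are ringed, and return the shortest one that is. By Lemmas 9 and 10, its length is at most
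$$(1+12\varepsilon)\bigl(\operatorname{opt}(X)+O(\varepsilon)W\bigr)+\varepsilon K\le\operatorname{opt}(X)+O(\varepsilon)W.$$
Dividing $\varepsilon$ by a constant proves Theorem 2, and with it Theorem 1. ∎

## 8. Conclusion

On complete graphs whose costs and lengths both equal a metric of fixed doubling dimension, 2CNBR can be approximated arbitrarily well without relaxing the ring bound. In any metric, a constant factor is attainable. The restriction on the dimension is needed for a scheme unless P = NP, since already the problem without ring constraints has none in unbounded dimension [7]. The appendix shows that general instances are much harder.

The exponent of our running time grows rapidly with $1/\varepsilon$, so the scheme is not a practical substitute for Branch-and-Cut. We leave open whether time $f(\varepsilon)\,n^{O(1)}$ is possible in the plane.

## A. Complexity of approximation with arbitrary costs

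In the Min-Rep problem, the edges of a bipartite graph on a node set $V'$ are partitioned into classes $E_1,\dots,E_m$. A *cover* is a set of nodes containing both ends of some edge of each class. For every fixed $\varepsilon>0$, a smallest cover cannot be approximated in polynomial time within $2^{\log^{1-\varepsilon}n}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$. Kortsarz [17] used this to prove hardness for spanners, and our reduction is of the same kind.

**Theorem 5.** *Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, 2CNBR on general graphs cannot be approximated in polynomial time within $2^{\log^{1-\varepsilon}n}$, even with unit lengths, costs in $\{0,1\}$ and $K=4$.*

*Proof.* A *strip* between two nodes is the square of a path of eight edges joining them, with new inner nodes. It is two-connected, each of its edges lies on a triangle, and its ends are at distance four.

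Take the nodes of $V'$, a hub $h$, and a node $w_e$ for each edge $e$ of the bipartite graph. Join the nodes of $V'\cup\{h\}$ cyclically by strips, forming a graph $F_0$. For each $i\ge1$, join $h$ and the nodes $w_e$, $e\in E_i$, cyclically by strips, forming $F_i$. For each $e=uv$, add the edges $w_eu$ and $w_ev$. All these edges have cost 0. Finally, add the edges $hu$, $u\in V'$, at cost 1.

A cycle through $w_eu$ that uses a strip edge must traverse that strip, and so has length at least five. Hence, for $e=uv$, the only ring through $w_eu$ is $w_e,u,h,v$.

In a feasible solution $h$ is not a cut node. So for each $i\ge1$ the solution contains an edge from some $w_e$, $e\in E_i$, to $V'$, and hence both hub edges of the corresponding ring. Its hub edges thus define a cover whose size equals its cost.

Conversely, given a cover, take all strips and, for each class, the ring of one covered edge. This ring shares at least two nodes with each of the two-connected graphs $F_0$ and $F_i$. The solution is therefore feasible, and its cost is at most the size of the cover. The construction has polynomial size, which proves the theorem. ∎
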